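# Distributed Inverse Constrained Reinforcement Learning in the Plane without Cost Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how distributed learners can infer the hard constraints of multiple experts when no cost features are available. The experts move in a bounded planar arena, and each position or pairwise relative position must avoid an unknown closed set. The only geometric assumption is a known lower bound on the diameters of the connected components of these sets. We give two algorithms whose learned constraints always contain the true ones. In discrete time, for any dynamics, reward and policy whose steps are straight and have a bounded density, the experts' expected cost under the constraints learned from $m$ demonstrations is $O(m^{-1/4})$. For stationary, continuously observed, entropy-regularized diffusive experts with unknown bounded individual and pairwise rewards, the learners obtain a policy that never violates a constraint and, with high probability, has average-reward regret $\tilde O(m^{-1/2})$. Each learner publishes $\tilde O(\sqrt m)$ bits in expectation. In this diffusive model we prove that the regret exponent is optimal, that regret $\varepsilon$ needs $\Omega(1/\varepsilon)$ bits, and that in three dimensions no number of demonstrations guarantees even approximate safety.

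## 1 Introduction

Inverse constrained reinforcement learning (ICRL) explains demonstrated behavior by a reward together with constraints. Liu and Zhu [1] formulate it for multiple experts and multiple learners, with an unknown reward, hard constraints and distributed data. They prove convergence to approximate stationary points of a bi-level problem, and name two limitations: the reward and cost must be linear in given features, and the learners must communicate often.

For constraints, the first limitation is serious. Choosing cost features amounts to listing the possible obstacles in advance, and a thin wall inside a frequently visited grid cell is missed however many demonstrations are collected. Removing the features looks hopeless, because obstacles of arbitrary shape form a class of infinite VC dimension and only safe behavior is observed. This paper shows that it can be done in the plane. Safe paths enclose small regions, and an obstacle that is too large to fit inside such a region cannot enter it. The main work is to prove that few demonstrations enclose almost every future path, even next to fractal or densely folded walls.

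**Related works.** Paper [2] selects constraints from a finite list, and papers [3, 4] fit parametric costs. Paper [5] guarantees safety under unknown rewards for constraints that are linear in known features. Inverse optimal control methods use grids [6], Gaussian processes [7] or neural networks [8]. Paper [9] proves fast rates for inverse reinforcement learning with linear rewards.

Learning from positive examples goes back to [10]. Recent guarantees need finite VC dimension or bounded Gaussian surface area [11, 12]. Our density assumptions are of the smoothed type used in [12]. The closest statistical works recover a domain, barriers or homology from reflected Brownian motion [13, 14, 15], under geometric regularity conditions. We know of no earlier finite-sample guarantee for the constraint class considered here.

Several ingredients are classical. The special role of connected planar obstacles is known in shape optimization [16]. Our three-dimensional example adapts the crushed-ice effect [17]. Lemma 2 uses the marginal inequality of [18], and Lemma 3 is a standard count of the kind used for increasing subsequences [19]. The reward process combines maximum causal entropy matching [20, 1] with the fact that occupation densities of planar diffusions can be estimated at a nearly parametric rate [21].

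**Contribution statement.** The upper bounds concern constraints on planar positions and relative positions whose components have diameter at least a known $\ell$. First, for discounted games with straight steps of bounded density, we learn such constraints conservatively in one round, without knowing the reward or dynamics (Theorem 1). Second, for stationary diffusive experts, we remove the reward features as well and obtain exact safety and regret $\tilde O(m^{-1/2})$ in logarithmically many rounds (Theorems 2 and 3). The constants are polynomial in the number of experts, $1/\ell$, and bounds on the reward and the experts' average cost. The main tool is a square-root inequality for Brownian loops (Lemma 1). Third, for diffusive experts we prove lower bounds with matching exponents, and impossibility in three dimensions (Theorem 4).

## 2 Model

**Constraints.** There are $N_E$ experts with joint position $x=(x^{[1]},\dots,x^{[N_E]})\in\mathbb R^{2N_E}$. A *view* is a map $y_\alpha(x)=x^{[i]}$ or $y_\alpha(x)=(x^{[i]}-x^{[j]})/\sqrt2$. We fix $M$ views, including all those of the first kind. Each view has an unknown closed forbidden set $K_\alpha\subset\mathbb R^2$. The first kind describes obstacles, and its forbidden set contains the complement of the arena $(0,1)^2$. The second kind describes collisions between translating bodies of unknown shape. The free space is
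$$\Omega\triangleq\{x: y_\alpha(x)\notin K_\alpha\text{ for all }\alpha\}.$$
On $\Omega$, every view takes values in $\mathcal Y\triangleq(-1,1)^2$.

**Assumption 1.** *Every connected component of every $K_\alpha$ has diameter at least $\ell\in(0,1]$.*

The components may be infinitely many, have empty interior, or have fractal boundaries.

**Discrete-time experts.** As in [1], the experts follow a policy $\pi_E$ in a constrained Markov game with discount factor $\gamma$. The state includes the position $x_t$, and the motion from $x_t$ to $x_{t+1}$ is straight. The cost $c_E(s,a)$ is the probability that this step leaves $\Omega$. Write $J_c(\pi)$ for the expected discounted sum of a cost $c$. The constraint is hard: $J_{c_E}(\pi_E)=0$. The experts need not be optimal.

**Assumption 2.** *Draw $t$ independently with $\Pr(t=k)=(1-\gamma)\gamma^k$. For every view, $(y_\alpha(x_t),y_\alpha(x_{t+1}))$ has density at most $\kappa$, where $\kappa\ge1$.*

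It suffices that, at every time, each view has density at most $\sqrt\kappa$ given its past. The randomness can come from the dynamics or from the policy.

**Diffusive experts.** Here $dX_t=u_t\,dt+dB_t$, where $B$ is a standard Brownian motion. The unknown reward is $r(x)=\sum_\alpha r_\alpha(y_\alpha(x))$, with arbitrary Borel functions $r_\alpha:\mathcal Y\to[-R,0]$. The experts stay in $\Omega$ and maximize the long-run average of $r-|u|^2/2$. The control penalty is the relative entropy rate with respect to the uncontrolled motion [22].

We use the standard variational form of this problem [23]. For a bounded open set $U$, let $\mathcal P(U)\triangleq\{\Phi\in H_0^1(U):\Phi\ge0,\ \|\Phi\|_2=1\}$. An element $\Phi$ represents the feedback $u=\nabla\log\Phi$, run in its stationary density $\Phi^2$. Its value and the optimal value are
$$V_r(\Phi)\triangleq\int r\Phi^2-\frac12\int|\nabla\Phi|^2,\qquad \lambda(r,U)\triangleq\max_{\Phi\in\mathcal P(U)}V_r(\Phi).$$
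Let $\mathbb W$ be Wiener measure with Lebesgue initial measure, in the dimension given by the context. The path law of a maximizer $\Phi$ on $[0,T]$ is
$$e^{-T\lambda(r,U)}\,\Phi(X_0)\,e^{\int_0^Tr(X_t)dt}\,\mathbb 1\{X[0,T]\subset U\}\,\Phi(X_T)\,d\mathbb W.\tag{1}$$

**Assumption 3.** *The demonstrations have law (1) for a maximizer $\Psi\in\mathcal P(\Omega)$. They are observed continuously for a time at least $1/\Lambda$, where $\Lambda\ge\max\{1,-\lambda(r,\Omega)\}$.*

**Learners.** Independent demonstrations are divided among $N_L$ learners, independently of their contents. The learners know the views, the total sample size, and the constants $\ell,\gamma,\kappa,R,\Lambda$ that apply.

**Communication network.** We only need the periodic strong connectivity of [1, Assumption 1], under which a flooded message reaches every learner in bounded time. In one *round*, each learner *publishes* one message in this way.

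## 3 Notions and notations

**Cells.** A cell of level $k$ is a closed dyadic square of side $2^{-k}$ in $[-1,1]^2$. We write $bQ$ for the concentric square whose side is $b$ times that of $Q$. Let $k_0$ be the least integer with $9\cdot2^{-k_0}\le\ell$.

**Encircling.** A planar path $Y$ *encircles* $Q$ if some piece $Y[s,t]$ is a closed loop in $3Q\setminus\operatorname{int}(2Q)$ with nonzero winding number around $Q$. This is a closed condition on paths, and it is preserved by extension and by time reversal.

**Crossing.** A segment is *flat* if it is the graph of an affine function with slope in $[-1,1]$ over an interval $[w_0,w_1]$. Let $a_0\triangleq2^{-k_0}$, and let $a_1$ be the largest power of two not exceeding $\min\{a_0,m^{-1/4}\}$. Consider a dyadic interval $I=[i_0,i_1]\subset[-1,1]$ of length $a\in[a_1,a_0]$. A flat segment is *assigned* to $I$ if its overhang $\min\{i_0-w_0,w_1-i_1\}$ is at least $2a$ and, when $a<a_0$, at most $9a$.

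Among segments assigned to $I$, one *crosses* another *downward* if it is strictly higher at $i_0$ and strictly lower at $i_1$. *Upward* crossing is the reverse. Both relations are strict partial orders. Segments that are not flat are treated separately in the same way, with the axes exchanged. A segment is *exposed* in a collection if, for some interval to which it is assigned and some direction, no member of the collection crosses it in that direction.

**Notations.** The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We assume $m\ge2$. The notation $\tilde O$ hides logarithms and dependence on the model constants.

## 4 Problem formulation

The learners must output constraints that contain the true ones. This alone is trivial, since they could forbid everything. We therefore measure the probability that a fresh expert step or path is forbidden. For diffusive experts, the learners must also output a *safe* policy $\hat\Phi\in\mathcal P(\Omega)$ with small *regret* $\lambda(r,\Omega)-V_r(\hat\Phi)$.

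**Remark 1.** *A finite set of safe positions certifies no other position, because a connected wall can avoid the set and pass through any other point. Our algorithms use the motion between positions.*

## 5 Algorithm and convergence guarantee

### 5.1 Discrete-time experts

**Algorithm 1** Crossing process, for each view $\alpha$

1. Each learner draws one step from each of its trajectories as in Assumption 2, and forms the corresponding segments in view $\alpha$.
2. Each learner publishes the segments that are exposed in its own collection.
3. Remove the published segments from $\mathbb R^2$. Output the union $\hat K_\alpha$ of the remaining components of diameter at least $\ell$.

Let $\hat c(s,a)$ be the probability that the next step meets $\hat K_\alpha$ in some view $\alpha$.

**Theorem 1.** *(Arbitrary dynamics) Suppose Assumptions 1 and 2 hold and there are $m$ demonstrations. Almost surely, $K_\alpha\subset\hat K_\alpha$ for all $\alpha$, so $\hat c\ge c_E$. Moreover,*
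$$E\,J_{\hat c}(\pi_E)\le\varepsilon_1\triangleq\frac{CM}{1-\gamma}\Big(\frac{\kappa}{m^{1/4}}+\sqrt{\frac{\kappa}{\ell^3m}}\Big).$$
*Each learner publishes at most $CM\sqrt{\kappa m}\,(m^{1/4}+\ell^{-3/2})$ segments in expectation.*

This replaces the cost features in the setting of [1]. Suppose the dynamics are known and the reward is linear in features of Euclidean norm at most $d$. Let $\mu_r(\pi)$ be the discounted feature expectation and $\hat\mu_r$ its empirical mean over the demonstrations.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\hat\pi$ minimize $J_{\hat c}(\pi)+\|\mu_r(\pi)-\hat\mu_r\|$ to within $m^{-1/2}$. Then*
$$E\big[J_{c_E}(\hat\pi)+\|\mu_r(\hat\pi)-\mu_r(\pi_E)\|\big]\le\varepsilon_1+\Big(1+\frac{2d}{1-\gamma}\Big)m^{-1/2}.$$

This policy is approximately safe. For diffusive experts we obtain exact safety and a faster rate.

### 5.2 Diffusive experts

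**Constraint process.** There are $2m$ paths on $[0,T]$ with $T\le1$. Half are designated in advance as *certifiers*, and half as *probes*. Certifiers prove that cells are safe, and probes decide which cells are worth refining. Given $\kappa\ge1$, set
$$\chi\triangleq\kappa/T,\qquad L\triangleq2\lceil C_0\log(2mM\chi/\ell)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Algorithm 2** Constraint process, for each view $\alpha$

1. Initially all cells of level $k_0$ are candidates and all probes are live.
2. **For** $k=k_0,\dots,L$:
   - For each candidate $Q$, each learner publishes two bits: whether one of its certifiers encircles $Q$, and whether one of its live probes meets $3Q$.
   - If some certifier encircles $Q$, *accept* $Q$. Otherwise, if some live probe meets $3Q$, *split* $Q$.
   - Every probe that encircles a split cell ceases to be live.
   - The children of the split cells are the next candidates.
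3. Output the interior $S_\alpha$ of the union of the accepted cells.

The learned free space is $\hat\Omega\triangleq\{x:y_\alpha(x)\in S_\alpha\text{ for all }\alpha\}$. The following inequality controls both its error and the communication. It holds for every family of cells, which is why the shape of the obstacles does not enter.

**Lemma 1.** *(Square-root inequality) Let $T\le1$, and let $\mathcal U$ be any family of cells of level $k\ge1$. For $Q\in\mathcal U$, let $E_Q$ be the set of planar paths on $[0,T]$ that meet $3Q$ and encircle no cell of $\mathcal U\setminus\{Q\}$. Then*
$$\sum_{Q\in\mathcal U}\sqrt{\mathbb W(E_Q)}\le C\sqrt{k/T}.$$

**Theorem 2.** *(Constraint recovery) Suppose Assumption 1 holds, the demonstrations are i.i.d. continuous paths in $\Omega$, and the law of each view on $[0,T]$ is at most $\kappa\mathbb W$. Then:*

*(i) $\hat\Omega\subset\Omega$ always.*

*(ii) With probability at least $1-1/m$, a fresh demonstration leaves $\hat\Omega$ during $[0,T]$ with probability at most*
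$$\varepsilon_2\triangleq CM\Big(L^2\sqrt{\frac\chi m}+\frac{L}{\ell^2m}\Big).$$

*(iii) Each learner publishes at most $CM(L^{3/2}\sqrt{\chi m}+\ell^{-2})$ bits in expectation.*

Theorem 2 needs no optimality. Optimal diffusive experts satisfy its hypothesis with no exponential dependence on $N_E$. Let $G_s$ be the Brownian transition semigroup and $\rho_\alpha$ the stationary density of view $\alpha$.

**Lemma 2.** *Under Assumption 3, the law of each view on $[0,1/\Lambda]$ is at most $3\Lambda\mathbb W$, and $\|G_s\rho_\alpha-\rho_\alpha\|_1\le4\Lambda s$ for all $s>0$.*

**Reward process.** Let $\mathcal R$ be the set of all tuples $r'=(r'_\alpha)$ of measurable functions $\mathcal Y\to[-R,0]$, and write $\langle r',\rho\rangle\triangleq\sum_\alpha\int r'_\alpha\rho_\alpha$. Let $Y^j_\alpha$ be view $\alpha$ of certifier $j$, and for $\xi\in\mathbb Z^2$ let
$$b_{\alpha,\xi}\triangleq\frac1{mT}\sum_{j=1}^m\int_0^Te^{-i\pi\xi\cdot Y^j_\alpha(t)}dt.$$

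**Algorithm 3** Reward process

1. For $|\xi|_\infty\le Cm^{1/4}\sqrt{\log m}$, each learner that holds a certifier publishes its part of $b_{\alpha,\xi}$, rounded to $C\log m$ bits.
2. With $s=m^{-1/2}$, let $\hat\rho_\alpha(y)$ be the real part of $\frac14\sum_\xi e^{-\pi^2|\xi|^2s/2}b_{\alpha,\xi}e^{i\pi\xi\cdot y}$, computed from the published values.
3. If $\hat\Omega$ is nonempty, output a saddle point $(\hat\Phi,\hat r)$ of
$$\max_{\Phi\in\mathcal P(\hat\Omega)}\ \min_{r'\in\mathcal R}\ V_{r'}(\Phi)-\langle r',\hat\rho\rangle.\tag{2}$$

All learners hold the same $\hat\Omega$ and $\hat\rho$, so a common tie-breaking rule gives exact consensus.

**Theorem 3.** *(Policy recovery without features) Suppose Assumptions 1 and 3 hold. Run Algorithms 2 and 3 with $T=1/\Lambda$ and $\kappa=3\Lambda$. Whenever $\hat\Omega$ is nonempty, a saddle point exists and $\hat\Phi$ is safe. If $\varepsilon_2\le1/2$, then with probability at least $1-2/m$, the set $\hat\Omega$ is nonempty and*
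$$\lambda(r,\Omega)-V_r(\hat\Phi)\le CM(\Lambda+MR)\Big(\frac{\Lambda L^2}{\sqrt m}+\frac L{\ell^2m}\Big).$$
*There are at most $L$ rounds, and each learner publishes at most $CM(\Lambda L^2\sqrt m+\ell^{-2})$ bits in expectation.*

## 6 Lower bounds

The lower bounds already hold for one diffusive expert with known reward $r=0$ and a connected forbidden set. Call such an instance *simple* if $-\lambda(0,\Omega)$ is at most a sufficiently large absolute constant. An algorithm is *$\varepsilon$-accurate* if, on every simple planar instance, it outputs a safe policy with regret at most $\varepsilon$ with probability at least $0.9$.

**Theorem 4.** *Let there be $m$ stationary demonstrations of any duration $T>0$.*

*(i) Every $\varepsilon$-accurate algorithm, even a centralized one, has $\varepsilon\ge c/\sqrt{m(1+T)}$.*

*(ii) Suppose a learner holds no demonstrations and computes its output from a received bit string and random bits. If it is $\varepsilon$-accurate with $0<\varepsilon\le c$, the string has expected length at least $c/\varepsilon$ on some simple instance.*

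*(iii) Replace the arena by $(0,1)^3$. Consider any algorithm that always outputs a path law on $[0,1]$ that is absolutely continuous with respect to $\mathbb W$. There is a simple instance on which, with probability at least $0.9$, the output law violates the constraints with probability at least $0.9$.*

By Girsanov's theorem, part (iii) covers every finite-energy control started from a density. For fixed model constants and fixed $N_L$, parts (i) and (ii) show that Theorem 3 is optimal up to logarithms: regret $\varepsilon$ takes about $\varepsilon^{-2}$ demonstrations and $\varepsilon^{-1}$ bits.

## 7 Discussion and future work

Under our density assumptions, a minimum obstacle diameter can replace cost features in the plane. For diffusive experts, connectedness cannot do so in three dimensions, so prior knowledge of another kind is necessary there.

We do not know whether the exponent $1/4$ in Theorem 1 is optimal. The sharp results concern continuously observed stationary diffusions with an average-reward criterion, which differs from the discounted model of [1]. Problem (2) contains the joint planning problem, and we claim no efficient solver for it. We also make no claim about privacy or about recovering $r$ itself.

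## A Appendix: notions and notations

We write $P_y$ and $E_y$ for Brownian motion started at $y$. The measure $\mathbb W$ is invariant under time reversal, and the planar paths that meet $[-2,2]^2$ by time $1$ have measure at most $C$. We use four further standard facts.

**(F1)** There is an absolute $p_*>0$ such that Brownian motion started anywhere in $5Q$ encircles $Q$ before hitting $\partial(7Q)$ with probability at least $p_*$. This follows from scaling, compactness and the support theorem, applied to a curve that goes around the annulus and crosses itself transversally.

**(F2)** (Feynman–Kac) For bounded open $U$ and bounded $r$, the operator
$$f\mapsto E_x\big[e^{\int_0^tr(X_s)ds}\,\mathbb 1\{X[0,t]\subset U\}f(X_t)\big]$$
is self-adjoint and positive semidefinite on $L^2(U)$. Its norm is $e^{t\lambda(r,U)}$, and every maximizer of $V_r$ is an eigenfunction with this eigenvalue.

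**(F3)** ([24]) Let $A$ be convex and $B$ compact and convex. If $f$ is concave on $A$, and convex and lower semicontinuous on $B$, then $\sup_A\min_Bf=\min_B\sup_Af$.

**(F4)** ([25, Chapter VI]) Let $N_\eta$ be the closed $\eta$-neighborhood of a planar Brownian path on $[0,1]$. Its area satisfies $\log(1/\eta)|N_\eta|\to\pi$ in $L^2$ as $\eta\to0$.

## B Appendix: proof

### B.1 Proof of Theorem 1 and Corollary 1

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. Each is either absent or a point of $[-1,1]^2$, with sub-probability density at most $\kappa'\ge1$. The probability that $\xi_1$ is present, and no $\xi_j$ has a larger first and a smaller second coordinate, is at most $12\sqrt{\kappa'/n}$.*

*Proof.* Divide the square into a $q\times q$ grid. It has $2q-1$ diagonals along which the first coordinate increases and the second decreases. Suppose the event occurs and $\xi_1$ lies in a given diagonal. One possibility is that $\xi_1$ lies in the last grid square of that diagonal occupied by the other points, which has probability at most $4\kappa'/q^2$. Otherwise it lies in a later square than all other points of the diagonal, which has probability at most $1/n$ by exchangeability. The total is at most $8\kappa'/q+2q/n$. Take $q=\lceil\sqrt{\kappa'n}\rceil$. □

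Fix a view. Almost surely the sampled segments avoid $K_\alpha$. Each component of $K_\alpha$ then lies in one component of the complement of the published segments, so $K_\alpha\subset\hat K_\alpha$. In the remaining steps it suffices to treat flat segments.

**Step (i): few segments are exposed.** For a segment assigned to an interval $I$ of length $a$, let $\xi$ be its pair of heights at the ends of $I$. Parametrize it by $(w_0,w_1,\xi)$. The Jacobian of the map to its endpoints is $(w_1-w_0)/a\le2/a$.

If $a<a_0$, the admissible pairs $(w_0,w_1)$ have area at most $28a$, so $\xi$ has density at most $C\kappa$. If $a=a_0$, its density is at most $C\kappa/\ell$. There are $2/a$ intervals of length $a$. Apply Lemma 3 in both directions and sum over the intervals. A given one of $n$ independent segments is exposed among them with probability at most
$$C\sqrt{\kappa/n}\,(m^{1/4}+\ell^{-3/2}).\tag{3}$$
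Multiplying by a learner's sample size $n\le m$ proves the communication bound.

Now let $\sigma$ be a fresh segment, the graph of $f$ over $[w_0,w_1]$. If a sampled segment crosses $\sigma$, then by transitivity a published one crosses it on the same interval and in the same direction. Hence, except with probability (3) for $n=m+1$, published segments cross $\sigma$ in both directions on every interval to which it is assigned.

**Step (ii): such a segment is enclosed away from its tips.** Let $z=(w,f(w))$ with $b\triangleq\min\{w-w_0,w_1-w\}\ge4a_1$. Choose the largest dyadic $a\in[a_1,a_0]$ with $4a\le b$. Let $I_0\ni w$ be a dyadic interval of length $a$, with neighbors $I_-$ and $I_+$. The overhang of $\sigma$ at $I_\pm$ lies in $[b-2a,b+a]$, and $b<8a$ unless $a=a_0$. So $\sigma$ is assigned to both neighbors.

Take published segments $f_1,f_2$ that cross $\sigma$ downward and upward on $I_+$, and $f_3,f_4$ that cross it upward and downward on $I_-$. All four are defined on $I^*\triangleq I_-\cup I_0\cup I_+$. The convex polygon
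$$U\triangleq\{(w',y):w'\in I^*,\ \max(f_2,f_4)(w')<y<\min(f_1,f_3)(w')\}$$
contains $z$. Its closure reaches neither end of $I^*$, because $f_1<f_2$ at the right end and $f_3<f_4$ at the left end. Thus $\partial U$ lies on published segments. Its width is at most $3a$ and its sides have slopes in $[-1,1]$, so its diameter is at most $6\sqrt2a<\ell$. Therefore $z\notin\hat K_\alpha$.

**Step (iii): the tips.** Condition on the data, and consider segments that meet $\hat K_\alpha$ only at abscissae outside $[w_0+4a_1,w_1-4a_1]$. Parametrize segments by slope, intercept, $w_0$ and $w_1$. The parameter ranges and the Jacobian are bounded.

Fix the line. Pairs with $w_1-w_0\le8a_1$ have area at most $Ca_1$. For the other pairs, suppose the right tip meets $\hat K_\alpha$, and fix $w_0$. Then $w_1$ is within $4a_1$ of $\inf\{w\ge w_0+4a_1:(w,f(w))\in\hat K_\alpha\}$. The left tip is symmetric. These segments therefore have probability at most $C\kappa a_1\le C\kappa m^{-1/4}$.

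The probability that a fresh step meets some $\hat K_\alpha$ equals $(1-\gamma)J_{\hat c}(\pi_E)$. A union bound over views proves Theorem 1.

For Corollary 1, use $c_E\le\hat c$ and compare $\hat\pi$ with $\pi_E$. The quantity inside the expectation is at most $J_{\hat c}(\pi_E)+2\|\hat\mu_r-\mu_r(\pi_E)\|+m^{-1/2}$, and $E\|\hat\mu_r-\mu_r(\pi_E)\|\le d/((1-\gamma)\sqrt m)$. □

### B.2 Proof of Lemma 1

Let $\delta=2^{-k}$. Call a piece of path *$Q$-clean* if it encircles no cell of $\mathcal U\setminus\{Q\}$. Let $\tau_Q$ be the hitting time of $5Q$, and define
$$g_Q\triangleq\mathbb W(\tau_Q\le T,\ Y[0,\tau_Q]\text{ is }Q\text{-clean}),$$
$$h_Q(y,t)\triangleq P_y(Y[0,t]\text{ is }Q\text{-clean}),\qquad h_Q\triangleq\sup_{y\in3Q}h_Q(y,T/2).$$

**Step (i): $\sum_Qg_Q\le C$.** Divide the motion into trials. A trial starts when the path is in $5Q$ for some $Q\in\mathcal U$ and no trial is running. It selects one such $Q$, ends on $\partial(7Q)$, and succeeds if it encircles $Q$. By (F1), the expected number of trials up to the first success is at most $1/p_*$.

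During one trial the path meets at most $13^2$ of the sets $5Q'$. After a success at $Q^*$, the path is not $Q$-clean for any $Q\ne Q^*$, and it has already met $5Q^*$. So, from any starting point, the expected number of cells $Q$ for which $Y[0,\tau_Q]$ is $Q$-clean is at most $13^2/p_*$. Apply the strong Markov property at the first visit to $[-2,2]^2$, which contains every $5Q$.

**Step (ii): $\sum_Qh_Q\le Ck/T$.** Let
$$I_Q\triangleq\int_0^T\mathbb W(Y_t\in5Q,\ Y[0,t]\text{ is }Q\text{-clean})\,dt.$$
The strong Markov property at $\tau_Q$ gives
$$I_Q\le g_Q\int_0^1\min\Big\{1,\frac{25\delta^2}{2\pi t}\Big\}dt\le Ck\delta^2g_Q.$$
Time reversal and monotonicity in $t$ give
$$I_Q=\int_0^T\!\!\int_{5Q}h_Q(y,t)\,dy\,dt\ge\frac T4\int_{5Q}h_Q(y,T/4)\,dy.$$
For $y\in3Q$, stop the motion on the circle of radius $b\le\delta$ about $y$. The exit point is uniform, and the exit time has mean $b^2/2$. By Markov's inequality, $h_Q(y,T/2)$ is at most the average of $h_Q(\cdot,T/4)$ on this circle plus $2\delta^2/T$. Averaging over $b$ with weight $2b/\delta^2$ yields
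$$h_Q\le\frac1{\pi\delta^2}\int_{5Q}h_Q(y,T/4)\,dy+\frac{2\delta^2}T\le\frac{C(kg_Q+\delta^2)}T.$$
Sum over $Q$, using Step (i) and $|\mathcal U|\delta^2\le4$.

**Step (iii).** A path in $E_Q$, or its reversal, meets $3Q$ by time $T/2$. The strong Markov property at that visit gives $\mathbb W(E_Q)\le2g_Qh_Q$. By Cauchy–Schwarz,
$$\sum_Q\sqrt{\mathbb W(E_Q)}\le\Big(2\sum_Qg_Q\sum_Qh_Q\Big)^{1/2}\le C\sqrt{k/T}.\qquad\square$$

### B.3 Proof of Theorem 2

**Lemma 4.** *For every family $\mathcal F$ of cells of level $k$ and every integer $n\ge1$, there is $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|\le n$ such that*
$$\mathbb W(Y[0,T]\text{ encircles a cell of }\mathcal F\text{ but none of }\mathcal F')\le\frac{Ck}{Tn}.$$

*Proof.* By Lemma 1, every family of $j$ cells has a member with $\mathbb W(E_Q)\le Ck/(Tj^2)$. Delete such members one at a time until at most $n$ remain. For a path in the displayed event, let $Q$ be the last deleted cell that it encircles. The path lies in $E_Q$ for the family present at that deletion. Sum over $j>n$. □

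Fix a view, and let $P\le\kappa\mathbb W$ be its path law.

**Safety.** Suppose a certifier encircles a cell $Q$ of level at least $k_0$, and a component of $K_\alpha$ meets $Q$. The component is connected and avoids the loop, so the winding number is nonzero on all of it. It therefore lies in $3Q$, whose diameter is less than $\ell$. This contradiction proves (i).

**What the algorithm computes.** Consider cells of levels $k_0,\dots,L$. Call a cell *certified* if a certifier encircles it or one of its ancestors in this range. Let $\mathcal U_k$ be the uncertified cells of level $k$. For $Q\in\mathcal U_k$, the event $E_Q$ refers to this family. Call a path *good* if it encircles no uncertified cell. These notions depend only on the certifiers.

No candidate has an encircled ancestor, so every split cell is uncertified. Next, suppose a probe is live at the start of level $k$ and meets $3Q$, where $Q$ has level $k$ and either $k=k_0$ or its parent is uncertified. Then $Q$ is a candidate. This follows by induction, since $3Q$ lies in the triple of the parent.

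Consequently, a live probe is removed at level $k$ exactly when it encircles a cell of $\mathcal U_k$. In particular, good probes stay live, and every maximal certified cell met by a good probe is accepted.

**Communication.** The first two levels have at most $C/\ell^2$ candidates. A cell split at level $k+1$ has a parent $Q\in\mathcal U_k$ such that some probe lies in $E_Q$. Given the certifiers, the expected number of candidates at level $k+2$ is thus at most
$$16\sum_{Q\in\mathcal U_k}\min\{1,m\kappa\mathbb W(E_Q)\}\le16\sqrt{m\kappa}\sum_{Q\in\mathcal U_k}\sqrt{\mathbb W(E_Q)}\le C\sqrt{\chi mk}.$$
Summing over levels and views proves (iii).

**Coverage.** Let $\theta\triangleq C_1L/m$. There are at most $4^{L+2}$ cells. For a large absolute $C_1$, we have $4^{L+2}e^{-m\theta}\le1/(2mM)$.

*Step (i): most paths are good.* Call a cell *light* if it is encircled with $P$-probability at most $\theta$. Except with probability $1/(2mM)$, every uncertified cell is light. Apply Lemma 4 to the light cells of each level, with $n=\lceil\sqrt{\chi m}\rceil$. This gives
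$$P(\text{not good})\le\sum_{k\le L}\Big(n\theta+\frac{C\chi k}n\Big)\le CL^2\sqrt{\chi/m}.$$

*Step (ii): good paths rarely meet the union $F$ of the cells in $\mathcal U_L$.* Every $z\in F$ lies in a chain $Q_L\subset\dots\subset Q_{L/2}$ of uncertified cells, and $7Q_k\subset5Q_{k-1}$. By (F1), Brownian motion from $z$ reaches $\partial(7Q_{L/2})$ without encircling any of them with probability at most $(1-p_*)^{L/2}$. The time this takes has mean at most $C2^{-L}$. By time reversal, at the cost of a factor $2$ we may assume that $F$ is met by time $T/2$. Hence, for large $C_0$,
$$P(\text{good and meets }F)\le C\kappa\big((1-p_*)^{L/2}+2^{-L}/T\big)\le C/m.$$

*Step (iii): the probes find most of the needed cells.* Condition on the certifiers. For a maximal certified cell $Q'$, let $p(Q')\triangleq P(\text{good and meets }Q')$. Except with probability $1/(2mM)$, all such cells with $p(Q')>\theta$ are accepted.

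The remaining cells of level $k_0$ contribute at most $C\theta/\ell^2$ to $\sum p(Q')$. A remaining cell with parent $Q\in\mathcal U_k$ satisfies
$$p(Q')\le\min\{\theta,\kappa\mathbb W(E_Q)\}\le\sqrt{\theta\kappa\mathbb W(E_Q)}.$$
By Lemma 1, these cells contribute at most $C\sum_{k\le L}\sqrt{\theta\chi k}\le CL^2\sqrt{\chi/m}$.

Finally, take a good path that avoids $F$ and meets no unaccepted maximal certified cell. Every level-$L$ cell containing a point of this path lies in an accepted cell, so the point belongs to $S_\alpha$. Adding the three bounds and summing over views proves (ii). □

### B.4 Proof of Lemma 2

Extend $\Psi$ by zero. Since $r\le0$, (F2) gives $\Psi\le e^{\Lambda s}G_s\Psi$. Choose orthonormal coordinates $(y,z)$ with $y=y_\alpha(x)$, so that $\sqrt{\rho_\alpha(y)}=\|\Psi(y,\cdot)\|_2$. The semigroup in $z$ contracts $L^2$. Minkowski's inequality therefore gives $\sqrt{\rho_\alpha}\le e^{\Lambda s}G_s\sqrt{\rho_\alpha}$, and Jensen's inequality gives
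$$\rho_\alpha\le e^{2\Lambda s}G_s\rho_\alpha.$$
Thus $\|\rho_\alpha-G_s\rho_\alpha\|_1=2\int(\rho_\alpha-G_s\rho_\alpha)_+\le2(1-e^{-2\Lambda s})\le4\Lambda s$.

Taking $s=1/(2\Lambda)$ and using $G_s\rho_\alpha\le1/(2\pi s)$ gives $\rho_\alpha\le\Lambda$. Now set $T=1/\Lambda$. The density in (1) is at most $e\Psi(X_0)\Psi(X_T)$. Integrating out the $z$-path and using the contraction again bounds the density of the view by $e\sqrt{\rho_\alpha(Y_0)\rho_\alpha(Y_T)}\le3\Lambda$. □

### B.5 Proof of Theorem 3

Theorem 2 applies with $\chi=3\Lambda^2$. Algorithm 3 adds one round and $CM\sqrt m\log^2m$ bits per learner. This proves the communication claims.

**Step (i): existence and safety.** The objective in (2) is concave in the density $\Phi^2$, by convexity of Fisher information. It is affine and weak-* continuous in $r'$, and $\mathcal R$ is weak-* compact. So (F3) applies.

A maximizing sequence for the outer problem is bounded in $H^1_0(\hat\Omega)$. By Rellich's theorem, a subsequence converges weakly in this space and strongly in $L^2$, and its limit is a maximizer. Hence a saddle point exists. In particular, $\hat\Phi$ maximizes $V_{\hat r}$ on $\mathcal P(\hat\Omega)$. By (1), its paths stay in $\hat\Omega\subset\Omega$ forever.

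**Step (ii): density estimation.** Identify $\mathcal Y$ with a torus. Let $\bar\rho_\alpha$ be the series of Algorithm 3 without truncation or rounding. It is the empirical occupation measure smoothed by the periodic heat kernel at time $s$. For large constants in the algorithm, $\|\hat\rho_\alpha-\bar\rho_\alpha\|_1\le1/m$. Periodization contracts $L^1$, so Lemma 2 gives $\|E\bar\rho_\alpha-\rho_\alpha\|_1\le4\Lambda/\sqrt m$.

Each view starts in $\mathcal Y$, which has area $4$. For $\xi\ne0$, domination by $\kappa\mathbb W$ gives
$$\operatorname{Var}(b_{\alpha,\xi})\le\frac{4\kappa}{mT^2}\int_0^T\!\!\int_0^Te^{-\pi^2|\xi|^2|t-t'|/2}dt\,dt'\le\frac{C\chi}{m|\xi|^2}.$$
By Parseval's identity,
$$E\|\bar\rho_\alpha-E\bar\rho_\alpha\|_2^2\le\frac{C\chi}m\sum_{\xi\ne0}\frac{e^{-\pi^2|\xi|^2s}}{|\xi|^2}\le\frac{C\chi\log m}m.$$
Changing one certifier changes $\|\bar\rho_\alpha-\rho_\alpha\|_1$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-1/m$,
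$$\max_\alpha\|\hat\rho_\alpha-\rho_\alpha\|_1\le C\Lambda\sqrt{L/m}.\tag{4}$$

**Step (iii): regret.** Condition on data for which (4) and Theorem 2(ii) hold. Let $A$ be the event that a fresh demonstration stays in $\hat\Omega$ on $[0,T]$. Then $p\triangleq1-\Pr(A)\le\varepsilon_2\le1/2$, so $\hat\Omega$ is nonempty.

Put $Z\triangleq T^{-1}\int_0^T(\hat r-r)(X_t)dt$. We have $|Z|\le MR$ and $EZ=\langle\hat r-r,\rho\rangle$, so $E[Z\mid A]\ge EZ-2MRp$. Test the operator of (F2) for $(\hat r,\hat\Omega)$ on the restriction of $\Psi$. By (1) and Jensen's inequality,
$$e^{T\lambda(\hat r,\hat\Omega)}\ge e^{T\lambda(r,\Omega)}E[e^{TZ}\mathbb 1_A]\ge e^{T\lambda(r,\Omega)}(1-p)\,e^{TE[Z\mid A]}.$$
Since $\log(1-p)\ge-2p$,
$$\lambda(\hat r,\hat\Omega)\ge\lambda(r,\Omega)+\langle\hat r-r,\rho\rangle-2(\Lambda+MR)p.$$
The saddle point property gives $V_r(\hat\Phi)\ge\lambda(\hat r,\hat\Omega)-\langle\hat r-r,\hat\rho\rangle$. Therefore
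$$\lambda(r,\Omega)-V_r(\hat\Phi)\le2(\Lambda+MR)\varepsilon_2+R\sum_\alpha\|\hat\rho_\alpha-\rho_\alpha\|_1,$$
and (4) completes the proof. □

### B.6 Proof of Theorem 4

Let $\Omega_0=(0,1)^2$, with maximizer $\psi_0=2\sin(\pi x_1)\sin(\pi x_2)$. For $\Phi\in H_0^1(\Omega_0)$, the ground-state identity is
$$\mathcal E(\Phi)\triangleq\frac12\int|\nabla\Phi|^2-\pi^2\int\Phi^2=\frac12\int\psi_0^2\,|\nabla(\Phi/\psi_0)|^2.\tag{5}$$
For $\Phi\in\mathcal P(\Omega_0)$, the spectral gap $3\pi^2/2$ gives $\|\Phi-\psi_0\|_2^2\le\mathcal E(\Phi)$.

For $n\ge4$ and $\delta=1/(2n)$, divide $[1/4,3/4]\times[0,\delta]$ into $n$ closed squares, called *bumps*. For a set $\omega$ of bumps, let $\Omega_\omega$ be $\Omega_0$ with these bumps removed, and let $\psi_\omega$ be its maximizer. The bumps touch the wall, so the forbidden set is connected. Let $S(\Phi)$ be the set of bumps on which $\Phi$ vanishes almost everywhere.

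**Lemma 5.** *We have $\mathcal E(\psi_\omega)\le C|\omega|\delta^2$. Every $\Phi\in\mathcal P(\Omega_0)$ satisfies $\mathcal E(\Phi)\ge c|S(\Phi)|\delta^2$.*

*Proof.* For the first claim, use the test function $f\psi_0$ with $f=\min\{1,\operatorname{dist}(\cdot,\bigcup\omega)/\delta\}$. The gradient of $f$ has size at most $1/\delta$. It is supported on a set of area at most $9|\omega|\delta^2$, on which $\psi_0\le C\delta$. Also $\|f\psi_0\|_2^2\ge1/2$. Now apply (5).

For the second claim, let $f=\Phi/\psi_0$, and let $I$ be the projection of the bumps in $S(\Phi)$ on the first axis. For almost every $x_1\in I$ we have $f(x_1,\delta)=0$. For $x_2\in[1/4,1/2]$, Cauchy–Schwarz gives
$$f(x_1,x_2)^2\le\frac1\delta\int_\delta^{1/2}t^2\,\partial_2f(x_1,t)^2dt.$$
On this range $t\le\psi_0(x_1,t)\le2$. With $H=I\times[1/4,1/2]$, it follows that $\int_H\Phi^2\le C\mathcal E(\Phi)/\delta$. Hence
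$$c|S(\Phi)|\delta\le\int_H\psi_0^2\le2\int_H\Phi^2+2\|\Phi-\psi_0\|_2^2\le C\mathcal E(\Phi)/\delta.\qquad\square$$

In particular, every $\Omega_\omega$ is simple. A safe policy $\Phi$ for it has $\omega\subset S(\Phi)$ and regret $\mathcal E(\Phi)-\mathcal E(\psi_\omega)$.

**Part (i).** Let $\omega$ be a single bump and $\varphi=\sqrt{\psi_0\psi_\omega}$. By (1) and (F2), the Hellinger affinity of the demonstration laws for $\Omega_0$ and $\Omega_\omega$ is at least
$$e^{-T\mathcal E(\psi_\omega)/2}\Big(\int\varphi\psi_\omega\Big)^2\ge e^{-T\mathcal E(\psi_\omega)/2}\Big(\int\psi_0\psi_\omega\Big)^3\ge1-C(1+T)\delta^2.$$
The first inequality is Hölder's. The second uses the spectral gap and Lemma 5.

Take $n=\lceil C\sqrt{m(1+T)}\rceil$ with $C$ large. The laws of the two samples are then within $0.1$ in total variation. On $\Omega_0$, an $\varepsilon$-accurate algorithm therefore both succeeds and vanishes on any given bump with probability at least $0.7$. Summing over bumps, some successful output has $|S(\Phi)|\ge0.7n$. Lemma 5 gives $\varepsilon\ge cn\delta^2\ge c/\sqrt{m(1+T)}$.

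**Part (ii).** Let $q$ be a large absolute integer, $k=\lfloor1/(4q^2\varepsilon)\rfloor$ and $n=qk$. Then $\varepsilon\le k\delta^2$. Draw $\omega$ uniformly among sets of $k$ bumps. If $\Phi$ succeeds for some such $\omega$, Lemma 5 gives $|S(\Phi)|\le Ck\le n/2$. Since success requires $\omega\subset S(\Phi)$, each output succeeds for at most a fraction $2^{-k}$ of the sets $\omega$.

Suppose the expected length is at most $b$ on every instance. With probability at least $0.8$, the learner succeeds and receives at most $10b$ bits. For fixed random bits, such strings give at most $2^{10b+1}$ outputs. Hence $0.8\le2^{10b+1-k}$, and $b\ge c/\varepsilon$.

**Part (iii).** Let $\eta=e^{-n}$, and draw $z_1,\dots,z_n$ independently and uniformly from $(0,1)^2$. Let $K$ be the complement of the cube together with the closed vertical cylinders of radius $\eta$ about the $z_i$. This set is connected.

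*The instances are simple.* Let $f_i$ be $0$ within horizontal distance $\eta$ of $z_i$, $1$ beyond distance $\sqrt\eta$, and affine in the logarithm of the distance in between. Over the cube, $\int|\nabla f_i|^2\le4\pi/n$. So $f=\min_if_i$ has $\int|\nabla f|^2\le4\pi$, and $f=1$ outside a set of volume at most $n\pi\eta$. The analogue of (5) for the cube gives $-\lambda(0,\Omega)\le C$ for all large $n$ and all centers.

By (F2), $\Psi\le e^CG_1\Psi\le C$. Let $\mathbb W_0$ be the law of Brownian motion started uniformly in the cube. By (1), the demonstration law is at most $C_T\mathbb W_0$, with $C_T$ independent of $n$ and $K$.

*A fixed law rarely avoids $K$.* Fix a path law $\nu\ll\mathbb W$ on $[0,1]$, and let $v$ be its probability of staying in the cube. Its restriction to such paths is absolutely continuous with respect to $\mathbb W_0$. Such a path avoids $K$ exactly when no $z_i$ lies in the $\eta$-neighborhood $N_\eta$ of its horizontal projection. For small $\eta$, this neighborhood lies in $(0,1)^2$.

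By (F4), $n|N_\eta|\to\pi$ in probability. For two independent $\mathbb W_0$-paths, Fubini's theorem gives
$$E|N_\eta\cap N'_\eta\cap(0,1)^2|\le(E|N_\eta|)^2=O(n^{-2}).$$
Convergence in probability is preserved under an absolutely continuous change of measure. Thus, for paths that stay in the cube, $(1-|N_\eta|)^n\to e^{-\pi}$ in $\nu$-measure and $(1-|N_\eta\cup N'_\eta|)^n\to e^{-2\pi}$ in $\nu\otimes\nu$-measure. The first two moments of $\nu(\text{avoid }K)$ over the random $K$ therefore tend to $ve^{-\pi}$ and $v^2e^{-2\pi}$. Hence $\nu(\text{avoid }K)\to ve^{-\pi}<0.1$ in probability.

*Conclusion.* Run the algorithm on $m$ independent $\mathbb W_0$-paths that are independent of $K$. By dominated convergence, the probability that its output $\nu$ satisfies $\nu(\text{avoid }K)>0.1$ tends to zero as $n\to\infty$. So there is a fixed $K$ for which this probability is at most $0.1\,C_T^{-m}$. Under the true demonstration law for this $K$, it is at most $0.1$. □
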